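# Quantum Source Distinguishability under Distortion-Limited Attack: an Operational Earth Mover Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barni and Tondi showed that two memoryless sources can be told apart, despite an attacker who distorts one of them, exactly when the per-letter distortion is below their Earth Mover Distance. We find the corresponding threshold for quantum sources, arbitrary coherent attacks and general additive distortion measures. It is a new quantum transport cost, which is given by a single-letter semidefinite program, obeys a Kantorovich duality, and reduces to the Earth Mover Distance in the classical case. For the Hamming distortion of quantum error correction, it is the least trace distance between a coupling of the two states and the identity coupling. It differs from the quantum Wasserstein distance of order 1 and is not symmetric. We also prove a law of large numbers for coherent errors: a product of $n$ channels can be approximated by a channel of weight $Ln$ if $L$ exceeds their mean diamond distance from the identity, and cannot if $L$ is smaller.

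## I. Introduction

Adversarial signal processing asks how well a decision can be made after someone has tampered with the data. In the source identification game, a Defender (D) must tell a source $X$ from a source $Y$, while an Attacker (A) may alter the output of $Y$ within a per-letter distortion $L_{max}$. Barni and Tondi [1] proved that both error probabilities can decay exponentially exactly when $L_{max}$ is below the Earth Mover Distance (*EMD*) between the sources. They called this threshold the *security margin*. Attacks under both hypotheses are treated in [2].

Read backwards, their theorem is an operational definition of optimal transport: once the distortion is specified, the game selects the transport cost. This is valuable for quantum sources, where the right cost is not known. There is a standard distortion-limited attacker, whose Kraus operators are superpositions of errors on few letters [3], and Kuperberg and Weaver extended this model to general distortion measures [4]. But there are many inequivalent quantum Wasserstein distances [5]–[8]. Which of them, if any, is the security margin?

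The classical argument does not answer the question. A classical attacker applies an optimal transportation map letter by letter and gives up in the rare event that the budget is exceeded. A quantum attacker cannot in general observe how much distortion he has introduced. For example, $(e^{i\theta Z})^{\otimes n}$, with $0<\theta<\pi/2$, has a Pauli expansion concentrated at weight $n\sin^2\theta$. Deleting the heavier terms does not give a physical operation, and we will see that weight about $n\sin\theta$ is necessary and sufficient.

### A. Contribution

We determine the security margin of the quantum game. The main results are the following.

1. We find the least distortion rate at which the action of a channel on a source can be imitated, and give it a primal, a dual and a semidefinite description (Theorem 1).
2. The minimum of this rate over the channels that turn $Y$ into $X$ is the security margin. Above it, no collective measurement detects the attack. Below it, first-order statistics of a fixed single-letter measurement give exponentially small errors (Theorem 2), even if D has only training data (Theorem 3).
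3. We compute the margin for classical and for quantum Hamming distortion, with closed forms for pure and for commuting states (Theorem 4 and Corollary 1).
4. We show that the diamond distance from the identity is exactly the fraction of letters that independent noise corrupts, with a dimension-free Chernoff bound (Theorem 5).

The closest transport cost is the $W_1$ distance of De Palma, Marvian, Trevisan and Lloyd [8]. On memoryless sources its per-letter value is the trace distance, which turns out to be only a lower bound on the Hamming margin. Among works on adversarial quantum testing, [9] postulates $W_1$ as the measure of distortion, [10] lets the attacker alter classical measurement outcomes, and [11], [12] treat perturbations of vanishing rate. Regarding point 4), the expansion used in fault tolerance [13] gives low-weight approximations when the weight rate exceeds a constant multiple of the diamond distance, and the truncated maps need not be channels.

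Several tools are borrowed. Our potentials are a two-observable version of the spectral Lipschitz condition of [4], and we identify couplings with channels as in [7]. Appendix A uses the classical "lurking isometry" method of Pick interpolation [14]. The slowly varying clock in our attack is related to the conversion of transducers into quantum algorithms [15].

Sections II and III set up the notation and the game. Section IV derives the margin, Section V adds training data, and Section VI computes the margin. Section VII treats the diamond distance and Section VIII concludes. Three technical proofs are in the Appendix.

## II. Notations and definitions

Hilbert spaces are finite-dimensional, logarithms are natural, and identity tensor factors are often omitted. We write $\mathcal B(\mathcal H)$ for the operators on $\mathcal H$ and $\Delta(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$ for the trace distance. For Hermitian $F$, the symbol $\{F\le a\}$ denotes the span of the eigenvectors with eigenvalue at most $a$. Standard facts about channels and semidefinite programs can be found in [16].

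An operator $V=\sum_jK_j\otimes|j\rangle$ from $\mathcal H$ to $\mathcal H\otimes\mathcal E$ has *components* $K_j$. If $V$ is an isometry, it *dilates* the channel with Kraus operators $K_j$. The *stack* of several such operators $V_i$ is the operator $S$ that has all their components, so that $S^\dagger S=\sum_iV_i^\dagger V_i$.

Let $\psi\in\mathcal H\otimes\mathcal R$ purify a state $\sigma$. We also write $\psi$ for $|\psi\rangle\langle\psi|$, $\psi_{\mathcal R}$ for its second marginal, and $\mathcal N(\psi)$ for $(\mathcal N\otimes\mathrm{id})(\psi)$. A *coupling* of $\sigma$ and $\rho$ is a state on $\mathcal H\otimes\mathcal R$ with marginals $\rho$ and $\psi_{\mathcal R}$. By the isometric equivalence of purifications, the couplings are exactly the states $\mathcal N(\psi)$ with $\mathcal N$ a channel and $\mathcal N(\sigma)=\rho$.

### A. Quantum distortion in a nutshell

**Definition 1.** A *distortion measure* is a chain of subspaces $\mathcal V_0\subseteq\mathcal V_1\subseteq\cdots$ of $\mathcal B(\mathcal H)$, with $I\in\mathcal V_0$ and $\mathcal V_m=\mathcal B(\mathcal H)$ for some $m\ge1$. Its additive extension to $n$ letters is

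$$\mathcal V^n_t=\mathrm{span}\Big\{K_1\otimes\dots\otimes K_n:\ K_i\in\mathcal V_{k_i},\ \sum_ik_i\le t\Big\}.$$

An operator has *distortion at most $t$* if its components lie in $\mathcal V^n_t$. A channel has distortion at most $t$ if its dilations do.

The span of the Kraus operators does not depend on the dilation, so it suffices to check one. Rational distortion levels reduce to integer ones by rescaling. There are two basic examples.

- *Classical distortion.* Given integers $d(i,j)\ge0$ with $d(i,i)=0$, let $\mathcal V_k=\mathrm{span}\{|j\rangle\langle i|:d(i,j)\le k\}$. Reading the letters is free, and on classical inputs we recover the attacker of [1].
- *Quantum Hamming distortion.* Let $\mathcal V_0=\mathbb CI$ and $\mathcal V_1=\mathcal B(\mathcal H)$. Distortion is then the *weight* of quantum error correction, and we recover the attacker of [3].

## III. The quantum source identification game with known sources

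The sources $X$ and $Y$ emit independent copies of the states $\rho$ and $\sigma$ respectively.

*Defender's strategies.* D chooses any test $0\le T\le I$ on $\mathcal H^{\otimes n}$, where $T$ is the decision for $X$. The false positive probability is $P_{fp}=1-\mathrm{tr}\,T\rho^{\otimes n}$.

*Attacker's strategies.* A chooses any channel $\mathcal A$ on $\mathcal H^{\otimes n}$ with distortion at most $nL_{max}$.

*The payoff.* A maximizes, and D minimizes, the false negative probability $P_{fn}=\mathrm{tr}\,T\mathcal A(\sigma^{\otimes n})$.

The sources are *reliably distinguishable* if some sequence of tests makes both $P_{fp}$ and $\max_{\mathcal A}P_{fn}$ decay exponentially in $n$.

## IV. The security margin

### A. Characterization of the attacker's power using optimal transportation

We start with the counterpart of Kantorovich potentials, which limit what A can do.

**Definition 2.** Hermitian operators $F,G$ on some $\mathcal H\otimes\mathcal R$ are *potentials* if every $K\in\mathcal V_k$ maps $\{F\le a\}$ into $\{G\le a+k\}$, for all $k\ge 0$ and all real $a$.

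**Lemma 1.** Choose potentials for each of $n$ letters, and let $F_n$ and $G_n$ be their sums. An isometry $V_n$ with distortion at most $t$ maps $\{F_n\le a\}$ into $\{G_n\le a+t\}\otimes\mathcal E$. Hence, for every pure input,

$$\Pr\nolimits_{\rm output}(G_n>a+t)\le\Pr\nolimits_{\rm input}(F_n>a).\tag{1}$$

*Proof.* The space $\{F_n\le a\}$ is spanned by products of eigenvectors whose eigenvalues $a_i$ sum to at most $a$. An operator $\bigotimes_iK_i$ with $K_i\in\mathcal V_{k_i}$ sends such a product into $\{G_n\le\sum_i(a_i+k_i)\}$. Linearity gives the first claim. Thus only the part of the input orthogonal to $\{F_n\le a\}$ contributes to the left side of (1). ∎

Next we define the objects from which attacks are built.

**Definition 3.** A *transportation map* is a pair of operator functions $W(z)=\sum_kW_kz^k:\mathcal H\to\mathcal H\otimes\mathcal E$ and $h(z):\mathcal H\to\mathcal M$, analytic in a neighborhood of the closed unit disc, such that each $W_k$ has distortion at most $k$ and

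$$I-W(w)^\dagger W(z)=(1-\bar wz)\,h(w)^\dagger h(z).\tag{2}$$

By (2), $W(z)$ is an isometry for $|z|=1$. The map *implements* the channel dilated by $W(1)$. Its *cost* on $\sigma$ is

$$\mu=\mathrm{tr}\,\sigma\,h(1)^\dagger h(1)=\mathrm{tr}\,\sigma\,W(1)^\dagger W'(1).$$

The last equality follows by differentiating (2) in $z$ at $z=w=1$. In signal processing terms, $W$ is a lossless filter whose delay bounds the distortion, and $\mu$ is its group delay at zero frequency. The attack will send a slow pulse through $n$ such filters and stop at a fixed time.

**Property 1.** Let $\mathbf W$ be a tensor product of $n$ transportation maps, not necessarily equal. Let $\varphi(z)=\sum_{k\le t}\varphi_kz^k$ be a polynomial with $\sum_k|\varphi_k|^2=1$. Then the Taylor coefficient $(\varphi\mathbf W)_k$ has distortion at most $k$, and there is an operator $J$ with distortion at most $t+m$ such that

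$$\sum_{k=0}^t(\varphi\mathbf W)_k^\dagger(\varphi\mathbf W)_k+J^\dagger J=I.\tag{3}$$

*Proof.* The first claim is immediate from additivity. Embed $\mathcal M$ in $\mathcal H\otimes\mathcal M$, so that the coefficients of each $h$ have distortion at most $m$. Let $\mathbf h(z)$ be the stack, over $i$, of the operators that apply $W(z)$ to the letters before $i$, $h(z)$ to letter $i$, and $I$ to the others. Its $k$-th coefficient has distortion at most $k+m$. By telescoping, $(\mathbf W,\mathbf h)$ satisfies (2).

Multiply this identity by $\overline{\varphi(w)}\varphi(z)$ and compare the coefficients of $\bar w^kz^k$:

$$|\varphi_k|^2I-(\varphi\mathbf W)_k^\dagger(\varphi\mathbf W)_k=(\varphi\mathbf h)_k^\dagger(\varphi\mathbf h)_k-(\varphi\mathbf h)_{k-1}^\dagger(\varphi\mathbf h)_{k-1}.$$

Summing over $0\le k\le t$ gives (3) with $J=(\varphi\mathbf h)_t$. ∎

**Lemma 2.** Suppose a transportation map implements $\mathcal N$ at cost $\mu$ on $\sigma$, and let $\psi$ purify $\sigma$. There is a constant $C$ such that, for all $n$ and all integers $\ell\ge2$, some channel $\mathcal A$ with distortion at most $\lceil n\mu\rceil+\ell+m$ satisfies

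$$\Delta\big(\mathcal A(\psi^{\otimes n}),\mathcal N(\psi)^{\otimes n}\big)\le C\sqrt n/\ell.$$

*Proof.* Put $V=W(1)$, $k_0=\lceil n\mu\rceil$, $t=k_0+\ell$, and $\varphi_k=\sqrt{2/\ell}\,\sin(\pi k/\ell)$ for $0\le k\le\ell$. With $\mathbf W=W^{\otimes n}$, the stack of the operators in (3) dilates a channel $\mathcal A$ of the required distortion.

Compare the output of this stack on $\psi^{\otimes n}$ with the unit vector $(V\psi)^{\otimes n}\otimes\sum_k\varphi_{k-k_0}|k\rangle$, where $|k\rangle$ labels the $k$-th operator of the stack. This vector purifies $\mathcal N(\psi)^{\otimes n}$. By Parseval's identity, the inner product of the two is

$$\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi(e^{i\theta})|^2e^{-ik_0\theta}\kappa(\theta)^n\,d\theta,\qquad\kappa(\theta)=\langle V\psi,W(e^{i\theta})\psi\rangle.$$

The function $\kappa$ is smooth, with $|\kappa|\le1$, $\kappa(0)=1$ and $\kappa'(0)=i\mu$. Hence $|e^{-i\mu\theta}\kappa(\theta)-1|\le C_1\theta^2$, and so $|e^{-in\mu\theta}\kappa(\theta)^n-1|\le C_1n\theta^2$. Since $|k_0-n\mu|\le1$,

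$$\mathrm{Re}\,e^{-ik_0\theta}\kappa(\theta)^n\ge1-(C_1n+1)\theta^2.$$

Moreover $|\theta|\le\frac\pi2|1-e^{i\theta}|$, so

$$\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi(e^{i\theta})|^2\theta^2d\theta\le\frac{\pi^2}4\sum_k|\varphi_k-\varphi_{k-1}|^2\le\frac{\pi^4}{2\ell^2}.$$

The inner product therefore has real part at least $1-O(n/\ell^2)$, and the two vectors are at distance $O(\sqrt n/\ell)$. Tracing out the environment proves the lemma. ∎

It remains to show that Lemmas 1 and 2 meet. The link is a finite program. Let $V$ be an isometry, and let $W_0,\dots,W_{m-1}$ have the same environment as $V$, with $W_k$ of distortion at most $k$. Define a Hermitian form on $\mathcal H^{m+1}$ by

$$Q(u;x_0,\dots,x_{m-1})=\sum_{k=0}^{m-1}\Big(\Big\|Vu-\sum_{j=0}^kW_jx_{k-j}\Big\|^2-\|u-x_k\|^2\Big).$$

For Hermitian $\Omega$, consider the constraint

$$Q(u;x)\le\langle u,\Omega u\rangle\quad\text{for all }u,x.\tag{4}$$

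**Theorem 1.** For every distortion measure, channel $\mathcal N$ and state $\sigma$, the following four numbers are equal.

- $c_{\rm sim}$: the infimum of the $L$ for which there are channels $\mathcal A_n$ with distortion at most $nL$ and $\Delta(\mathcal A_n(\psi^{\otimes n}),\mathcal N(\psi)^{\otimes n})\to0$. This does not depend on the purification $\psi$ of $\sigma$.
- $c_{\rm map}$: the infimum of the costs of transportation maps implementing $\mathcal N$.
- $c_{\rm sdp}$: the infimum of $\mathrm{tr}\,\sigma\Omega$ subject to (4), with $V$ dilating $\mathcal N$.
- $c_{\rm pot}$: the supremum of $\mathrm{tr}\,G\mathcal N(\psi)-\langle\psi,F\psi\rangle$ over all $\mathcal R$, all potentials $F,G$ and all purifications $\psi$ of $\sigma$.

We denote the common value by $c(\mathcal N,\sigma)$.

*Proof.* Let $L$ be as in the definition of $c_{\rm sim}$, and apply (1) with $a=n(\langle\psi,F\psi\rangle+\varepsilon)$. The law of large numbers, used for $F_n$ at the input and for $G_n$ in the state $\mathcal N(\psi)^{\otimes n}$, gives $\mathrm{tr}\,G\mathcal N(\psi)\le\langle\psi,F\psi\rangle+L+\varepsilon$. So $c_{\rm pot}\le c_{\rm sim}$.

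Lemma 2 with $\ell=\lceil n^{2/3}\rceil$ gives $c_{\rm sim}\le c_{\rm map}$. Appendix A proves $c_{\rm map}\le c_{\rm sdp}$, and Appendix B proves $c_{\rm sdp}\le c_{\rm pot}$. ∎

### B. Security Margin definition

Define the quantum Earth Mover Distance by

$$\mathit{QEMD}(\sigma,\rho)=\min_{\mathcal N:\ \mathcal N(\sigma)=\rho}c(\mathcal N,\sigma).$$

The minimum is attained, because $c_{\rm pot}$ is a supremum of continuous functions of $\mathcal N$.

Fix a measurement $\{M_x\}$ on $\mathcal H$ whose elements span the Hermitian operators, and let $P_X(x)=\mathrm{tr}\,\rho M_x$. Let $T_\tau$ be the test that measures every letter and decides for $X$ when the type of the outcomes satisfies $\|P_{x^n}-P_X\|_1\le\tau$.

**Theorem 2.** For all states $\rho,\sigma$ and every distortion measure:

1. If $L_{max}>\mathit{QEMD}(\sigma,\rho)$, there are admissible attacks with $\Delta(\mathcal A_n(\sigma^{\otimes n}),\rho^{\otimes n})=O(n^{-1/2})$. Against them, every test has $P_{fp}+P_{fn}\ge1-O(n^{-1/2})$.
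2. If $L_{max}<\mathit{QEMD}(\sigma,\rho)$, then $T_\tau$ distinguishes the sources reliably for all sufficiently small $\tau>0$.

*Proof.* For part 1, Theorem 1 gives a transportation map of cost $\mu<L_{max}$ whose channel sends $\sigma$ to $\rho$. Apply Lemma 2 with $\ell=\lfloor n(L_{max}-\mu)\rfloor-m-1$.

For part 2, Hoeffding's inequality makes $P_{fp}$ exponentially small. We bound $P_{fn}$ in three steps.

*One pair of potentials suffices.* Each triple $(F,G,\psi)$ defines an affine function $\mathcal N\mapsto\mathrm{tr}\,G\mathcal N(\psi)-\langle\psi,F\psi\rangle$. These functions form a convex family: take direct sums of the reference spaces and of the potentials, with $\psi=\sqrt p\,\psi_1\oplus\sqrt{1-p}\,\psi_2$. At each channel with $\mathcal N(\sigma)=\rho$, one of them exceeds $L_{max}$. By compactness, finitely many suffice for this. By the minimax theorem, a convex combination of those exceeds $L_{max}$ at every such channel. Fix the corresponding triple and put $\bar F=\langle\psi,F\psi\rangle$.

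*Splitting $G$.* We now have $\min_\omega\mathrm{tr}\,G\omega>\bar F+L_{max}$, where $\omega$ ranges over the couplings. The dual of this semidefinite program is strictly feasible. So there are Hermitian $g$ on $\mathcal H$ and $f$ on $\mathcal R$, and $\varepsilon>0$, with

$$g\otimes I+I\otimes f\le G,\qquad\mathrm{tr}\,\rho g+\mathrm{tr}\,\psi_{\mathcal R}f=\bar F+L_{max}+4\varepsilon.$$

Write $g=\sum_xg_xM_x$ with real $g_x$, and let $\tau\max_x|g_x|\le\varepsilon$. Whenever $T_\tau$ accepts, $\sum_ig_{x_i}\ge n(\mathrm{tr}\,\rho g-\varepsilon)$.

*A Chernoff bound.* Let $T'$ be the projector on $\mathcal R^{\otimes n}$ for the event that the sum of the $n$ copies of $f$ is at least $n(\mathrm{tr}\,\psi_{\mathcal R}f-\varepsilon)$. Put $\gamma=\bar F+L_{max}+\varepsilon$. For small $s>0$,

$$Z_s:=\Big(\sum_xe^{sg_x}M_x\Big)\otimes e^{sf}=I+s(g\otimes I+I\otimes f)+O(s^2)\le e^{Cs^2}e^{sG}.$$

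Tensor powers preserve the order of positive operators, so

$$T_\tau\otimes T'\le e^{-sn(\gamma+\varepsilon)}Z_s^{\otimes n}\le e^{-n(s\varepsilon-Cs^2)}\,e^{s(G_n-n\gamma)}.\tag{5}$$

Let $V_n$ dilate any admissible attack. By Lemma 1, $V_n\psi^{\otimes n}=v+v'$, where $v\in\{G_n\le n\gamma\}\otimes\mathcal E$, $\|v\|\le1$, and $\|v'\|^2=\Pr(F_n>n(\bar F+\varepsilon))$ in the state $\psi^{\otimes n}$. The attack leaves the state of $\mathcal R^{\otimes n}$ unchanged. Therefore (5) gives

$$P_{fn}\le\mathrm{tr}\,(I-T')\psi_{\mathcal R}^{\otimes n}+2\|v'\|^2+2e^{-n(s\varepsilon-Cs^2)}.$$

The first two terms decay exponentially by Hoeffding's inequality, and the third does for a small fixed $s$. None of them depends on the attack. ∎

**Definition 4 (Security Margin).** The threshold distortion for reliable distinguishability is called the security margin. By Theorem 2 it is

$$\mathcal{SM}(\sigma,\rho)=\mathit{QEMD}(\sigma,\rho).$$

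If $\mathcal V_j\mathcal V_k\subseteq\mathcal V_{j+k}$, distortions add when attacks are composed. Theorem 2 then shows that the margin satisfies the triangle inequality.

## V. Extension to source identification with training data

Suppose D does not know $\rho$, but receives $N=\lceil cn\rceil$ training copies of it, with $c>0$. He measures them with $\{M_x\}$ and obtains $t^N$. We allow A to know $\rho$, $\sigma$ and $t^N$.

**Theorem 3.** The margin is unchanged. The test $\|P_{x^n}-P_{t^N}\|_1\le\tau/2$ has a positive false positive exponent, uniformly in $\rho$. If $L_{max}<\mathcal{SM}(\sigma,\rho)$ and $\tau$ is small, it also has a positive false negative exponent. If $L_{max}>\mathcal{SM}(\sigma,\rho)$, no test is reliable.

*Proof.* A false positive requires one of the two types to be more than $\tau/4$ from $P_X$, and Hoeffding's inequality bounds this uniformly in $\rho$. A false negative requires either $\|P_{t^N}-P_X\|_1>\tau/2$ or acceptance by $T_\tau$. Theorem 2 bounds the latter event uniformly over attacks, hence also conditionally on $t^N$. Above the margin, part 1 of Theorem 2 applies, since a defender who knows $\rho$ can prepare the training copies himself. ∎

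## VI. Security margin computation

Expand $V$ in a basis of $\mathcal B(\mathcal H)$ and each $W_k$ in a basis of $\mathcal V_k$, with coefficient vectors in $\mathcal E$. The Gram matrix of these vectors is an arbitrary positive semidefinite matrix of order at most $(m+1)(\dim\mathcal H)^2$. The form $Q$ is affine in this matrix, and so are the conditions $V^\dagger V=I$ and $\mathcal N(\sigma)=\rho$. Thus the margin is the value of one semidefinite program, whose size does not depend on $n$. We now solve it in the main cases.

### A. Classical distortion

Let $\sigma$ and $\rho$ be diagonal, with diagonals $P_Y$ and $P_X$. A stochastic matrix $S(j|i)$ taking $P_Y$ to $P_X$ gives the transportation map

$$W(z)=\sum_{i,j}\sqrt{S(j|i)}\,z^{d(i,j)}|j\rangle\langle i|\otimes|i,j\rangle,\qquad h(z)=\sum_{i,j}\sum_{0\le k<d(i,j)}\sqrt{S(j|i)}\,z^k|i,j,k\rangle\langle i|.$$

Its cost is $\sum_{i,j}P_Y(i)S(j|i)d(i,j)$. Conversely, functions with $g(j)-f(i)\le d(i,j)$ give diagonal potentials $F=f\otimes I$ and $G=g\otimes I$. By linear programming duality, $\mathcal{SM}(\sigma,\rho)=\mathit{EMD}(P_Y,P_X)$, which is the margin of [1].

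### B. Quantum Hamming distortion

For a channel with Kraus operators $K_j$ and a complex vector $b$, put $K_b=\sum_jb_jK_j$.

**Theorem 4.** Under quantum Hamming distortion,

$$c(\mathcal N,\sigma)=\Delta(\mathcal N(\psi),\psi)=\inf_{|b|<1}\frac{\mathrm{tr}\,\sigma(I-K_b)^\dagger(I-K_b)}{1-|b|^2}.\tag{6}$$

Consequently,

$$\boxed{\ \mathcal{SM}(\sigma,\rho)=\min\big\{\Delta(\omega,\psi):\ \omega\text{ is a coupling of }\sigma\text{ and }\rho\big\}.\ }$$

*Proof.* Put $\omega=\mathcal N(\psi)$ and $\eta=\Delta(\omega,\psi)$. For every projector $P$, the pair $F=G=P$ satisfies Definition 2. Hence $c(\mathcal N,\sigma)\ge\max_P\mathrm{tr}\,P(\omega-\psi)=\eta$.

Next, let $|b|<1$ and $W_0=I\otimes\bar b$, so that $W_0^\dagger V=K_b$. Then

$$Q(u;x)=2\,\mathrm{Re}\langle x,(I-K_b)u\rangle-(1-|b|^2)\|x\|^2\le\frac{\|(I-K_b)u\|^2}{1-|b|^2}.$$

So $c(\mathcal N,\sigma)$ is at most the infimum in (6).

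Finally, let $\eta'>\eta$, so that $|\psi\rangle\langle\psi|\le\omega+\eta'I$. The linear map $\Theta b=K_b\psi$ satisfies $\Theta\Theta^\dagger=\omega$. Put $v=(\omega+\eta'I)^{-1}\psi$ and $b=\Theta^\dagger v$. Then

$$\psi-K_b\psi=\eta'v,\qquad|b|^2+\eta'\|v\|^2=\langle\psi,(\omega+\eta'I)^{-1}\psi\rangle\le1.$$

Thus $|b|<1$ and $\|(I-K_b)\psi\|^2\le\eta'(1-|b|^2)$. The infimum is therefore at most $\eta$. ∎

**Corollary 1.** Under quantum Hamming distortion, $\mathcal{SM}(\sigma,\rho)\ge\Delta(\sigma,\rho)$, with equality if $\sigma$ is pure. If $\sigma$ and $\rho$ commute, with eigenvalues $P_Y(i)$ and $P_X(i)$ in a common eigenbasis, then

$$\mathcal{SM}(\sigma,\rho)=\frac\delta2+\sqrt{\Big(1-\frac\delta2\Big)^2-\beta^2},\tag{7}$$

where $\delta=\Delta(\sigma,\rho)$ and $\beta=\sum_i\sqrt{P_Y(i)\min\{P_Y(i),P_X(i)\}}$. This value exceeds $\delta$ unless $\beta^2=1-\delta$.

*Proof.* Tracing out $\mathcal R$ gives the inequality. For pure $\sigma$ we may take $\mathcal R=\mathbb C$, which gives equality.

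An operator $K$ is a Kraus operator of some channel sending $\sigma$ to $\rho$ exactly when $K^\dagger K\le I$ and $K\sigma K^\dagger\le\rho$. For sufficiency, add to $\alpha\mapsto K\alpha K^\dagger$ the map $\alpha\mapsto\mathrm{tr}[(I-K^\dagger K)\alpha]\rho'$, where $\rho'$ is the normalization of $\rho-K\sigma K^\dagger$, or any state if this difference is zero. So, as the channel varies, $K_b$ ranges over the operators $sK$ with $s=|b|$ and $K$ as above.

In the commuting case, these conditions force $|K_{ii}|\le k_i:=\min\{1,\sqrt{P_X(i)/P_Y(i)}\}$, where $k_i=1$ if $P_Y(i)=0$. The numerator in (6) is then at least

$$\sum_iP_Y(i)(1-sk_i)^2=1-2\beta s+(1-\delta)s^2,$$

with equality for $K=\mathrm{diag}(k_i)$. Substituting $s=\tanh(u/2)$ turns the ratio into $\frac\delta2+(1-\frac\delta2)\cosh u-\beta\sinh u$. By the Cauchy–Schwarz inequality, $\beta^2\le1-\delta\le(1-\frac\delta2)^2$. Hence the infimum over $u\ge0$ is (7), and the last claim follows. ∎

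For example,

$$\mathcal{SM}\big(|0\rangle\langle0|,\,I/2\big)=\frac12,\qquad\mathcal{SM}\big(I/2,\,|0\rangle\langle0|\big)=\frac{1+\sqrt5}4\approx0.809.$$

So a coherent attacker can reset all of $n$ maximally mixed qubits, with vanishing error, using weight about $0.809n$ and no less. The per-letter $W_1$ distance is $1/2$ in both directions. No symmetric distance can equal the margin.

### C. The margin with $L_\infty$ distortion

Suppose instead that no letter may be distorted by more than an integer $L$, so that the Kraus operators of the attack lie in $\mathcal V_L^{\otimes n}$.

**Corollary 2.** If $\sigma$ is invertible, the sources are reliably distinguishable exactly when no channel with Kraus operators in $\mathcal V_L$ sends $\sigma$ to $\rho$.

*Proof.* If such a channel exists, its tensor power is a perfect attack.

Otherwise, consider the distortion measure $\mathcal V'_0=\mathcal V_L$, $\mathcal V_1'=\mathcal B(\mathcal H)$, for which the attacks have distortion zero. By Theorem 2, it suffices to show that $c(\mathcal N,\sigma)>0$ whenever $\mathcal N(\sigma)=\rho$. Taking $x_0=u$ in (4) gives $\Omega\ge(V-W_0)^\dagger(V-W_0)$. Therefore

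$$c(\mathcal N,\sigma)\ge\lambda_{\min}(\sigma)\sum_j\mathrm{dist}(K_j,\mathcal V_L)^2,$$

with distances in the Hilbert–Schmidt norm. The sum does not depend on the Kraus representation, and it is positive by assumption. ∎

## VII. Arbitrary inputs and the diamond distance

We now ask A to imitate independent noise on all inputs at once, including entangled ones. The *diamond distance* $\frac12\|\mathcal N-\mathcal N'\|_\diamond$ is the maximum of $\Delta(\mathcal N(\psi),\mathcal N'(\psi))$ over pure states with a reference system. We write $\mathcal D(L\|\eta)$ for the binary divergence.

**Theorem 5.** Let $\mathcal N_1,\dots,\mathcal N_n$ be channels, and suppose the distances $\eta_i=\frac12\|\mathcal N_i-\mathrm{id}\|_\diamond$ have mean $\eta\in(0,1)$. Let $t=Ln$ be an integer.

1. If $\eta<L<1$, there is a channel $\mathcal A$ of weight at most $t$ with
$$\tfrac12\Big\|\mathcal A-\bigotimes_i\mathcal N_i\Big\|_\diamond\le\frac{2n^2}{1-\zeta}\,e^{-n\mathcal D(L\|\eta)/2},\qquad\zeta=\sqrt{\frac{\eta(1-L)}{L(1-\eta)}}.$$
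2. If $L<\eta$, every channel $\mathcal A$ of weight at most $t$ satisfies
$$\tfrac12\Big\|\mathcal A-\bigotimes_i\mathcal N_i\Big\|_\diamond\ge1-2e^{-n(\eta-L)^2/2}.$$

*Proof.* Part 1 is proved in Appendix C.

For part 2, choose pure states $\psi_i$ and projectors $P_i$ with $\mathrm{tr}\,P_i(\mathcal N_i(\psi_i)-\psi_i)=\eta_i$. Put $\varepsilon=(\eta-L)/2$ and $a=\sum_i\langle\psi_i,P_i\psi_i\rangle+n\varepsilon$. Use the input $\bigotimes_i\psi_i$, and consider the event $\sum_iP_i>a+t$ at the output. Under $\mathcal A$, it has probability at most $e^{-2n\varepsilon^2}$, by (1) and Hoeffding's inequality. Under $\bigotimes_i\mathcal N_i$, the sum has mean $a+t+n\varepsilon$, so the event has probability at least $1-e^{-2n\varepsilon^2}$. ∎

The diamond distance is commonly called the error rate of a channel. Theorem 5 shows that this is literally true, with constant one, even for coherent noise. In particular, a protocol that withstands all attacks of weight $Ln$ also withstands all independent noise of mean diamond distance $\eta<L$, with exponentially small additional error. The rotation $e^{i\theta Z}$ has $\eta=\sin\theta$, which gives the claim in the Introduction.

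## VIII. Conclusions

The source identification game selects a quantum transport cost in the same way as it selects the classical one. This cost is single-letter, has matching primal and dual descriptions, and separates reliable detection by first-order statistics from undetectability by any measurement. Under Hamming distortion it measures how far the couplings are from the identity coupling, and the worst-case cost of a channel is its diamond distance from the identity.

We have not determined the best error exponents below the margin, which [1] obtains in the classical case, or the outcome of the game when $L_{max}$ equals the margin.

## Appendix

### A. From the finite program to a transportation map

**Lemma 3.** Let $U=\begin{pmatrix}A&B\\C&D\end{pmatrix}$ be an isometry from $\mathcal M\oplus\mathcal H$ to $\mathcal M\oplus(\mathcal H\otimes\mathcal E)$. There is a pair $(W,h)$, analytic near the closed unit disc and satisfying (2), with $W_0=D$ and $W_k=CA^{k-1}B$ for $k\ge1$. Moreover, if $|\zeta|\le1$ and $U(\zeta\xi\oplus u)=\xi\oplus y$, then $W(\zeta)u=y$ and $\|h(\zeta)u\|\le\|\xi\|$.

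*Proof.* If $Av=\alpha v$ with $|\alpha|=1$, then $Cv=0$, because $U$ preserves norms. So $U$ maps the span $\mathcal M_0$ of all such vectors onto itself, and it maps vectors orthogonal to $\mathcal M_0$ to vectors orthogonal to $\mathcal M_0$. Delete $\mathcal M_0$ and replace $\xi$ by its projection on the complement. This preserves the operators $CA^{k-1}B$ and the relation satisfied by $\xi$, and it does not increase $\|\xi\|$.

Now $A$ has spectral radius less than one. Put $h(z)=(I-zA)^{-1}B$ and $W(z)=D+zCh(z)$. Then $U(zh(z)u\oplus u)=h(z)u\oplus W(z)u$, and taking inner products gives (2). Finally, $\xi=\zeta A\xi+Bu$ forces $\xi=h(\zeta)u$, and hence $y=W(\zeta)u$. ∎

*Proof that $c_{\rm map}\le c_{\rm sdp}$.* Suppose (4) holds. Then $\langle u,\Omega u\rangle-Q(u;x)=\|\xi(u;x)\|^2$ for a linear map $\xi$ into $\mathcal M=\mathcal H^{m+1}$. Since $\|Vu\|=\|u\|$, replacing $x$ by $(0,x_0,\dots,x_{m-2})$ removes exactly the last summand of $Q$. Hence the correspondence

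$$\xi(u;0,x_0,\dots,x_{m-2})\oplus(u-x_{m-1})\ \longmapsto\ \xi(u;x)\oplus\Big(Vu-\sum_{j<m}W_jx_{m-1-j}\Big)$$

preserves norms. Both sides are linear in $(u,x)$, so it is a well-defined isometry on a subspace. Extend it to an isometry $U$ as in Lemma 3, which is possible because the target has at least the dimension of the domain.

For $v\in\mathcal H$ and $0\le k<m$, let $\xi_k=\xi(0;x)$, where $x_{m-1-k}=-v$ and the other entries of $x$ vanish. Then

$$U(0\oplus v)=\xi_0\oplus W_0v,\qquad U(\xi_{k-1}\oplus0)=\xi_k\oplus W_kv\quad(1\le k<m).$$

So the function $W(z)$ of Lemma 3 has the prescribed first $m$ coefficients. The later coefficients are unconstrained, so $(W,h)$ is a transportation map.

Taking $x=0$ gives $U(\xi(u;0)\oplus u)=\xi(u;0)\oplus Vu$, with $\|\xi(u;0)\|^2=\langle u,\Omega u\rangle$. By Lemma 3, $W(1)=V$ and $h(1)^\dagger h(1)\le\Omega$. The cost is therefore at most $\mathrm{tr}\,\sigma\Omega$. ∎

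### B. From the finite program to potentials

*Proof that $c_{\rm sdp}\le c_{\rm pot}$.* We first extract a multiplier, and then turn it into potentials by adding a clock to the reference system.

*The multiplier.* Regard $Q$ as a matrix, so that (4) reads $Q\le\Omega\oplus0$. The matrices $Q$ arising from dilations of $\mathcal N$ form a convex set, since we can stack $\sqrt p\,(V,W_k)$ with $\sqrt{1-p}\,(V',W_k')$. The constraint holds strictly for $W_k=0$ and $\Omega=(m+1)I$. It implies $\Omega\ge0$, so $c_{\rm sdp}$ is finite. By the Lagrange multiplier theorem for strictly feasible convex programs [17, §8.3], there is $Z\ge0$ with

$$\mathrm{tr}\,\sigma\Omega+\mathrm{tr}\,Z(Q-\Omega\oplus0)\ge c_{\rm sdp}$$

for all such $Q$ and all Hermitian $\Omega$. Thus the first diagonal block of $Z$ is $\sigma$, and $\mathrm{tr}\,ZQ\ge c_{\rm sdp}$.

Purify $Z$ to a vector $(\psi,x_0,\dots,x_{m-1})\in(\mathcal H\otimes\mathcal R)^{m+1}$. Then $\psi$ purifies $\sigma$. Fix a dilation $V$, and put $s_0=\sum_{k<m}\|\psi-x_k\|^2$. For all $W_j$ of distortion at most $j$,

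$$\sum_{k=0}^{m-1}\Big\|V\psi-\sum_{j=0}^kW_jx_{k-j}\Big\|^2\ge c_{\rm sdp}+s_0.\tag{A1}$$

*The clock.* Set $x_k=0$ for $k<0$ and $x_k=\psi$ for $k\ge m$. For $N\ge m$ and integer $a$, define vectors in $\mathcal H\otimes\mathcal R\otimes\mathbb C^N$ by

$$\Psi=\frac1{\sqrt N}\sum_{l=1}^N\psi\otimes|l\rangle,\qquad\chi_a=\frac1{\sqrt N}\sum_{l=1}^Nx_{a-l}\otimes|l\rangle.$$

The vector $\Psi$ purifies $\sigma$, and $\chi_a=0$ for $a\le0$. For $a<N+m$, let

$$\mathcal F_a=\mathrm{span}\{\chi_{a'}:a'\le a\},\qquad\mathcal G_a=\sum_{j\ge0}\mathcal V_j\,\chi_{a-j}.$$

For $a\ge N+m$, let both be the whole space. Because the $\mathcal V_j$ increase, both chains increase and $\mathcal V_k\mathcal F_a\subseteq\mathcal G_{a+k}$. So the operators $F,G$ with integer spectrum defined by $\{F\le a\}=\mathcal F_a$ and $\{G\le a\}=\mathcal G_a$ are potentials.

Their eigenvalues are positive integers, so their means are sums of tail probabilities. For $F$,

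$$\langle\Psi,F\Psi\rangle=\sum_{a\ge0}\mathrm{dist}(\Psi,\mathcal F_a)^2\le\sum_{a\ge0}\|\Psi-\chi_a\|^2=\frac1N\sum_{l=1}^N(l+s_0)=\frac{N+1}2+s_0.$$

For $0\le a\le N$, every element of $\mathcal G_a\otimes\mathcal E$ has the form $\sum_jW_j\chi_{a-j}$, with $W_j$ of distortion at most $j$. Its squared distance from $V\Psi$ is

$$\frac1N\sum_{l=1}^N\Big\|V\psi-\sum_jW_jx_{a-l-j}\Big\|^2.$$

The $N-a$ terms with $l>a$ equal one. If $a\ge m$, the terms with $a-m<l\le a$ sum to at least $c_{\rm sdp}+s_0$, by (A1). Summing over $0\le a\le N$ gives

$$\mathrm{tr}\,G\mathcal N(\Psi)=\sum_{a\ge0}\mathrm{dist}(V\Psi,\mathcal G_a\otimes\mathcal E)^2\ge\frac{N+1}2+\frac{N-m+1}N(c_{\rm sdp}+s_0).$$

Subtract the bound for $F$ and let $N\to\infty$. ∎

### C. Proof of part 1 of Theorem 5

*A transportation map for each letter.* Let $V_i$ dilate $\mathcal N_i$. The function

$$\mathrm{tr}\,\sigma(I-K_b)^\dagger(I-K_b)-\eta_i(1-|b|^2)$$

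is affine in the state $\sigma$ and convex in $b$. By (6), its minimum over $|b|\le1$ is nonpositive for every $\sigma$. By the minimax theorem, a single $b$ in the unit ball satisfies $\|I-K_b\|^2\le\eta_i(1-|b|^2)$.

Put $\lambda=\zeta^{-2}>1$ and $r_i=\sqrt{1+\eta_i(\lambda-1)}$. Both summands in

$$\frac1{r_i^2}\left[\begin{pmatrix}(1-|b|^2)I&I-K_b\\I-K_b^\dagger&\eta_iI\end{pmatrix}+(r_i^2-1)\begin{pmatrix}I&I\\I&I\end{pmatrix}\right]$$

are positive semidefinite. So this is the Gram matrix of two operators $\xi_0,\xi_1:\mathcal H\to\mathcal M$, which satisfy

$$\xi_0^\dagger\xi_0=\Big(1-\frac{|b|^2}{r_i^2}\Big)I,\qquad\xi_0^\dagger\xi_1=I-\frac{K_b}{r_i^2},\qquad(1-\zeta^2)\,\xi_1^\dagger\xi_1=\Big(1-\frac1{r_i^2}\Big)I.$$

These equations say that the assignments

$$0\oplus u\mapsto\xi_0u\oplus(u\otimes\bar b)/r_i,\qquad\zeta\xi_1u\oplus u\mapsto\xi_1u\oplus V_iu/r_i$$

preserve all inner products. They therefore extend to an isometry. Lemma 3 gives a transportation map $W^{(i)}$ with $W^{(i)}(0)=I\otimes\bar b/r_i$, which has weight zero, and $V_i=r_iW^{(i)}(\zeta)$.

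*Truncation.* Let $\mathbf W^{(i)}=W^{(1)}\otimes\dots\otimes W^{(i)}\otimes I^{\otimes(n-i)}$ and $R_i=r_1\cdots r_i$. Define

$$X_i=R_i\sum_{k<t}\zeta^k\mathbf W^{(i)}_k,\qquad\epsilon=\frac{t\,R_n\zeta^t}{1-\zeta}.$$

Each $X_i$ has weight at most $t-1$, and $X_0=I$. By (3) with $\varphi=1$, all Taylor coefficients of $W^{(i)}$ and $\mathbf W^{(i)}$ are contractions. Hence $\|X_n-\mathbf V\|\le\epsilon$, where $\mathbf V=\bigotimes_iV_i$.

*Completion to a channel.* For a given environment, let $\mathcal C$ be the set of operators $X$ for which some stack $(X,J)$ is an isometry of weight at most $t$. This set contains $0$ and is closed under a change of sign. It is also convex: if $(X,J)$ and $(X',J')$ are such isometries, then so is the stack of

$$pX+(1-p)X',\quad\sqrt{p(1-p)}\,(X-X'),\quad\sqrt p\,J,\quad\sqrt{1-p}\,J'.$$

We claim that $X_i\in(1+i\epsilon)\mathcal C$. This is clear for $i=0$. Assume it for $i-1$. Then $V_iX_{i-1}\in(1+(i-1)\epsilon)\mathcal C$, because this operator has weight at most $t$ and admits the same complement $J$. Moreover,

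$$V_iX_{i-1}-X_i=R_i\sum_{k<t}\zeta^k\,T_k\mathbf W_k^{(i-1)},\qquad T_k=\sum_{j\ge t-k}\zeta^jW^{(i)}_j,\qquad\|T_k\|\le\frac{\zeta^{t-k}}{1-\zeta}.$$

For $k<t$, Property 1 gives $\mathbf W_k^{(i-1)}$ a complement of weight at most $k+1\le t$. If $T$ is a contraction acting on letter $i$, then $T\mathbf W_k^{(i-1)}\in\mathcal C$, since we can append $(I-T^\dagger T)^{1/2}\mathbf W_k^{(i-1)}$ to that complement. Hence $V_iX_{i-1}-X_i\in\epsilon\,\mathcal C$, and the claim follows by convexity.

*The error.* Complete $X=X_n/(1+n\epsilon)$ to an isometry $(X,J)$ of weight at most $t$, and let $\mathcal A$ be the channel it dilates. We have $\|X-\mathbf V\|\le(n+1)\epsilon$. On any pure input with a reference system, the branch $X$ differs from the ideal output by at most $2(n+1)\epsilon$ in trace norm, and the branch $J$ has trace at most $2(n+1)\epsilon$. The diamond distance is thus at most $2(n+1)\epsilon$.

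Finally, $(n+1)t\le n^2$ because $t\le n-1$. By the arithmetic–geometric mean inequality and the choice of $\zeta$,

$$(R_n\zeta^t)^2\le(1-\eta+\lambda\eta)^n\lambda^{-t}=e^{-n\mathcal D(L\|\eta)}.$$

Substituting these two bounds into $2(n+1)\epsilon$ proves the stated estimate. ∎
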